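# FROM RANKINGS TO UNIVERSAL OPTIMALITY: GROUP TESTING UNDER EVERY MONOTONE PRIOR, QUALITY METRIC, AND NOISE CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that, in adaptive group testing, a ranking of the items is worth as much as the full distribution of the positive set, up to a universal constant factor. The distribution may be correlated. Its only required property is that moving a positive up the ranking never makes a support less likely. The result holds for every memoryless noise channel applied to the OR, every pool-size cap, and every error tolerance $\delta\le 1/3$, whether or not the number of positives is known. The same algorithm is minimax optimal, up to a universal constant, for every quality guarantee that respects ROC dominance. Its cost is an explicit function of the inversions in the ranking, and no monotone error measure admits a better guarantee. Specializing to AUC gives the quality–complexity curve under noise and bounded pools. Under fixed symmetric noise, recovering $s$ positives among $d$ items with $O(s)$ queries requires $1-\mathrm{AUC}=O(1/(d-s))$, a factor $s$ stricter than without noise.

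## 1 INTRODUCTION

In adaptive group testing, replacing calibrated probabilities by their order costs at most a constant factor, however noisy the tests are. Suppose two laboratories screen the same items. One knows the joint distribution of the labels and runs the best strategy for it. The other receives only a sorted list. We show that the second laboratory can match the first up to a constant whenever the distribution respects the list.

Our starting point is Anonymous (2026), who determines the minimax cost of recovery at each value of AUC. That work assumes noiseless tests, unrestricted pools, and a known number of positives, and it lists the removal of each assumption as a further problem. It also shows that rankings with equal AUC can have very different recovery costs. This raises a more basic question. Which property of a ranking determines the cost, and is there an algorithm whose optimality does not depend on the choice of metric?

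Let $S$ be the set of positives. For a positive $y$, let $a_y$ count the negatives ranked above it. For a negative $x$, let $b_x$ count the positives ranked below it. Let $k$ be the number of positives with $a_y>0$. For pools of size at most $L$, the answer is

$$
\Gamma(S)=\tau_0\sum_{y\in S}\log\Big(1+\frac{a_y}{k}\Big)+\sum_{y\in S}\tau_+(a_y)+\frac1L\sum_{x\notin S}\tau_-(b_x). \tag{1}
$$

The noise enters only through repeated readings of a single pool. About $\tau_0$ readings decide a pool with constant confidence. Confirming a positive pool at significance level about $1/z$ takes $\tau_+(z)$ readings, and confirming a negative pool takes $\tau_-(z)$. An algorithm that must remain correct when its side information is wrong also pays an explicit verification cost $V(S)$.

**One ordinal algorithm competes with every monotone prior.** Our algorithm uses $O(\Gamma(S)+V(S))$ expected queries on each support. For every prior that respects the ranking, an algorithm designed for that prior needs $\Omega(\mathbb E[\Gamma+V])$ queries. The constants do not depend on the prior, the dimensions, the channel, the cap, or the confidence level.

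**There is a best monotone error measure.** Consider any query guarantee that does not get worse when the ROC curve improves. If some algorithm meets it, then it is $\Omega(\Gamma+V)$ at every support. Our algorithm is therefore optimal simultaneously for thresholds on AUC, average precision, NDCG, and partial AUC, and for any combination of them.

**Noise removes the AUC plateau.** Put $D=s(d-s)(1-\mathrm{AUC})$. Without noise, the cost stays at $\Theta(s)$ throughout $s\le D\le s^2$. With fixed symmetric noise, constant confidence, and unrestricted pools, we obtain $\Theta(s\log(1+D/s))$ for every $D\ge1$.

**Related work.** Group testing has been studied with known item probabilities (Li et al., 2014; Kealy et al., 2014), known candidate families (Triesch, 1996; Gonen et al., 2022; Vorobyev, 2022), and known correlated priors (Nikpey et al., 2024). Our algorithm receives none of these. The closest work is Anonymous (2026), from which we take geometric rank bands, doubling with verification, and the single-swap approach to verification lower bounds. Competing with all monotone distributions goes back to the universal codes of Elias (1975). For noiseless unrestricted pools and an unknown count, his argument and the rank-band bound already give the Bayesian comparison. In general, entropy is too weak a lower bound and the last two sums in equation 1 are needed.

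Without a ranking, noisy adaptive testing is studied by Scarlett (2019) and Teo and Scarlett (2022), and bounded pools by Gebhard et al. (2020). We use Scarlett's idea of counting the queries in which an item is the only positive. We also use sequential tests with unequal error levels (Wald, 1945; Malloy and Nowak, 2014) and the noisy binary search of Feige et al. (1994). Our new ingredients are an exchange bound that charges every item according to its own inversions, and a two-pass algorithm that pays those charges without knowing them.

## 2 PROBLEM SETUP AND MONOTONE SIDE INFORMATION

Items are identified with their ranks in $[d]$, with rank 1 at the top. Fix a cap $1\le L\le d$ and two known, distinct distributions $P_0,P_1$ on any outcome space. A query is a pool $Q$ with $|Q|\le L$. It returns an independent reading from $P_1$ if $Q\cap S\ne\varnothing$, and from $P_0$ otherwise. We write
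$$s=|S|,\qquad h=d-s,\qquad g=\lceil h/L\rceil .$$
Logarithms are natural unless marked. Constants, including $c,C>0$, are universal unless stated otherwise.

**Correctness and cost.** In the *known-count* model, the admissible supports have a given size $1\le s\le d-1$. In the *unknown-count* model, all subsets are admissible. Fix $0<\delta\le1/3$. A randomized algorithm is *correct on* a family if it returns each member with probability at least $1-\delta$ when that member is the truth. It is *valid* if it is correct on all admissible supports. Its expected number of queries on $S$ is $T_A(S)$.

**Monotone classes and priors.** For supports of equal size, write $S'\preceq S$ if every prefix of $[d]$ contains at least as many elements of $S'$ as of $S$. This says that the ROC curve of $S'$ dominates that of $S$. Equivalently, $S'$ arises from $S$ by exchanging positives with higher-ranked negatives.

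A class $\mathcal C$ is *monotone* if $S\in\mathcal C$ and $S'\preceq S$ imply $S'\in\mathcal C$. A prior $\mu$ is *monotone* if $S'\preceq S$ implies $\mu(S')\ge\mu(S)$. Independent labels with probabilities $p_1\ge\dots\ge p_d$ give a monotone prior. Monotonicity is preserved by mixing, by reweighting according to $|S|$, and by conditioning on a monotone class. The benchmarks are
$$
\mathrm{OPT}(\mu)=\inf_{A\text{ valid}}\mathbb E_{S\sim\mu}T_A(S),\qquad
\mathrm{OPT}(\mathcal C)=\inf_{A\text{ valid}}\max_{S\in\mathcal C}T_A(S).
$$
The competitor may depend on $\mu$ or $\mathcal C$ in any way.

**Replicate counts.** Define
$$\tau_0=\Big(1-\int\sqrt{dP_0\,dP_1}\Big)^{-1}\ge1 .$$
For real $z\ge1$, let $\tau_+(z)$ be the least number of readings for which some randomized rule accepts with probability at least $1/2$ under $P_1$ and at most $1/(4z)$ under $P_0$. Define $\tau_-(z)$ by exchanging the two laws, and set $\tau_\pm(0)=0$. Both functions are nondecreasing.

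Without noise, $\tau_0=\tau_\pm(z)=1$ for $z\ge1$. If answers are flipped with a fixed probability $\nu\in(0,1/2)$, then $\tau_\pm(z)=\Theta_\nu(\log(1+z))$.

**Lemma 1** (Replicate counts). *For $\tau\in\{\tau_+,\tau_-\}$ and $z,w\ge1$,*
$$
\frac{\tau_0}{32}\le\tau(z)\le2\tau_0\log(4z),\qquad
\tau(zw)\le2\tau(z)+2\tau_0\log(4w),\qquad
\tau(z^2)\le4\tau(z). \tag{2}
$$
*Consequently,*
$$
\tau(zw)\le C(1+\log w)\,\tau(z),\qquad \tau(z)\le C(1+z/w)\,\tau(w). \tag{3}
$$

The proof is in Appendix A.1. We abbreviate the first sum in equation 1 as
$$I(S)=\sum_{y\in S}\log(1+a_y/k),$$
with $I(S)=0$ when $k=0$. The verification cost is
$$
V(S)=\begin{cases}
\min\{s\,\tau_+(1/\delta),\ g\,\tau_-(1/\delta)\},&\text{known count},\\[2pt]
s\,\tau_+(1/\delta)+g\,\tau_-(1/\delta),&\text{unknown count}.
\end{cases} \tag{4}
$$

## 3 THE UNIVERSAL QUERY COMPLEXITY

**Theorem 1** (Universal optimality). *In either count model, for every $d,L,P_0,P_1,\delta$, there is a valid algorithm $A^\star$ whose only side information is the ranking and which satisfies*
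$$T_{A^\star}(S)=O\big(\Gamma(S)+V(S)\big) \tag{5}$$
*on every admissible support. For every monotone prior $\mu$ and every nonempty monotone class $\mathcal C$ of admissible supports,*
$$
\mathrm{OPT}(\mu)=\Theta\big(\mathbb E_\mu[\Gamma+V]\big),\qquad
\mathrm{OPT}(\mathcal C)=\Theta\Big(\max_{\mathcal C}(\Gamma+V)\Big). \tag{6}
$$
*The lower bounds $\Omega(\mathbb E_\mu\Gamma)$ and $\Omega(\max_{\mathcal C}\Gamma)$ hold even for algorithms that are correct only on the support of $\mu$, or only on $\mathcal C$.*

Table 1 lists the four costs. This section proves the lower bounds, and Section 4 proves equation 5.

*Table 1: The components of the optimal cost.*

| Task | Cost | Source of the lower bound |
|---|---|---|
| Locate positives | $\tau_0I(S)$ | Counting |
| Confirm positives | $\sum_y\tau_+(a_y)$ | Deleting one positive |
| Clear negatives | $L^{-1}\sum_x\tau_-(b_x)$ | Inserting one positive |
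| Verify the answer | $V(S)$ | One neighboring support |

### 3.1 AN EXCHANGE BOUND

In a run on $S$, let $N_y$ count the queries with $Q\cap S=\{y\}$, for $y\in S$. Let $N_x$ count the queries with $x\in Q$ and $Q\cap S=\varnothing$, for $x\notin S$. Then
$$
\sum_{y\in S}\mathbb E_SN_y\le T_A(S),\qquad
\sum_{x\notin S}\mathbb E_SN_x\le\min\{L,h\}\,T_A(S). \tag{7}
$$

Let $\mathcal F$ be any nonempty family of supports of one size, and let $S\in\mathcal F$. Call $y\in S$ and $x\notin S$ *exchangeable* if $(S\setminus\{y\})\cup\{x\}\in\mathcal F$. Write $\deg_S(v)$ for the number of items exchangeable with $v$.

**Lemma 2** (Exchange bound). *If $A$ is correct on $\mathcal F$ and $S$ is uniform on $\mathcal F$, then*
$$
\mathbb E\,T_A(S)\ge c\,\mathbb E\Big[\tau_0\log|\mathcal F|+\sum_{y\in S}\tau_+(\deg_S(y))+\frac1L\sum_{x\notin S}\tau_-(\deg_S(x))\Big].
$$

*Proof.* We may assume that the left side is finite, and we bound the three terms separately. We will run $A$ on inputs outside $\mathcal F$. No correctness is assumed there, and a run that never stops gives no output.

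*Counting.* Put $\bar P=(P_0+P_1)/2$, and let $p_0,p_1$ be densities. For $i=0,1$,
$$
\mathrm{KL}(P_i\|\bar P)\le\chi^2(P_i\|\bar P)=\int\frac{(p_0-p_1)^2}{2(p_0+p_1)}\le\int(\sqrt{p_0}-\sqrt{p_1})^2=\frac2{\tau_0}.
$$
If every query is answered from $\bar P$, the output equals $S$ with probability at most $1/|\mathcal F|$. For $|\mathcal F|\ge2$, the chain rule and data processing therefore give
$$\frac2{\tau_0}\,\mathbb E\,T_A(S)\ge\mathrm{kl}\Big(\frac23,\frac1{|\mathcal F|}\Big)\ge c\log|\mathcal F|,$$
where $\mathrm{kl}$ is binary relative entropy.

*Positives.* Group the pairs $(S,y)$, with $y\in S\in\mathcal F$, according to $W=S\setminus\{y\}$. In a group of size $J+1$, every pair has $\deg_S(y)=J$. Assume $J\ge1$.

Run $A$ with true support $W$, and let $\pi_y$ be the probability that it outputs $W\cup\{y\}$. These probabilities sum to at most one. At least half of the group therefore has $\pi_y\le\min\{1/2,2/J\}$.

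Fix such a pair $(S,y)$. We turn $A$ into a rule for a source of readings whose law is either $P_0$ or $P_1$. Answer the queries with $Q\cap S=\{y\}$ from the source. Simulate the other readings, whose laws are the same under $W$ and $S$. Accept if $A$ outputs $S$ after using at most $m=\lfloor12\,\mathbb E_SN_y\rfloor$ source readings.

By Markov's inequality, the rule accepts with probability at least $2/3-1/12=7/12$ under $P_1$. It accepts with probability at most $\pi_y$ under $P_0$. There are two cases.

- If $J\ge8$, then $m\ge\tau_+(J/8)\ge c\,\tau_+(J)$.
- If $J<8$, the acceptance probabilities differ by at least $1/12$. Equation 10 in Appendix A.1 gives $m\ge\tau_0/288\ge c\,\tau_+(J)$.

Thus the average of $\mathbb E_SN_y$ over each group is $\Omega(\tau_+(J))$. Sum over the groups and apply equation 7.

*Negatives.* Group the pairs $(S,x)$, with $x\notin S$, according to $W=S\cup\{x\}$. Again the group size is $\deg_S(x)+1$. The queries whose laws differ under $S$ and $W$ are exactly those counted by $N_x$. The preceding argument, with $P_0$ and $P_1$ exchanged, shows that the group average of $\mathbb E_SN_x$ is $\Omega(\tau_-(\deg_S(x)))$. The second inequality in equation 7 finishes the proof. □

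### 3.2 MONOTONE CLASSES

**Lemma 3** (Dominating staircases). *For every $S$ there is a nonempty family $\mathcal F_+\subseteq\{S':S'\preceq S\}$ such that $\log|\mathcal F_+|\ge I(S)/4$ and every $S'\in\mathcal F_+$ satisfies*
$$\sum_{y\in S'}\tau_+(\deg_{S'}(y))\ge c\sum_{y\in S}\tau_+(a_y).$$
*There is also a nonempty family $\mathcal F_-\subseteq\{S':S'\preceq S\}$ whose members satisfy*
$$\sum_{x\notin S'}\tau_-(\deg_{S'}(x))\ge c\sum_{x\notin S}\tau_-(b_x).$$

*Proof.* If $k=0$, take $\{S\}$. Otherwise, for each integer $t\ge0$ with $2^t\le\max_ya_y$, let $r_t$ count the positives with $2^t\le a_y<2^{t+1}$. Put $w_0=1$ and $w_t=2^{t-1}$ for $t\ge1$.

Make the first $s-k$ ranks positive. Follow them by consecutive blocks, where block $t$ holds $r_t$ positives and $w_t$ negatives in any arrangement. Make the remaining ranks negative. The blocks fit because $\sum_tw_t\le\max_ya_y\le h$. Let $\mathcal F_+$ consist of all these supports.

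A positive in block $t$ has at most $w_0+\dots+w_t=2^t$ negatives above it. The positive of $S$ with the same index has at least $2^t$. Hence every member satisfies $S'\preceq S$.

A positive in block $t$ has degree $w_t$, which is at least a quarter of the corresponding $a_y$. The degree bound follows from equation 3. Also,
$$
\log|\mathcal F_+|=\sum_t\log\binom{r_t+w_t}{r_t}\ge\sum_tr_t\log(1+w_t/k)\ge I(S)/4 .
$$

The map $S\mapsto\{d+1-x:x\notin S\}$ preserves $\preceq$ and exchanges the roles of $a$ and $b$. Applying the construction to the image of $S$ and mapping back gives $\mathcal F_-$. □

If $S$ belongs to a monotone class $\mathcal C$, both families lie in $\mathcal C$. Lemma 2 then gives $\max_{\mathcal C}T_A\ge c\,\Gamma(S)$ for every $A$ that is correct on $\mathcal C$.

### 3.3 MONOTONE PRIORS

First let $\mu$ be uniform on a monotone family $\mathcal F$ of supports of one size. Each positive is exchangeable with every negative above it. Hence, for every $S\in\mathcal F$,
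$$\deg_S(y)\ge a_y,\qquad \deg_S(x)\ge b_x,\qquad \log|\mathcal F|\ge I(S)/4,$$
where the last inequality comes from Lemma 3. Lemma 2 gives $\mathbb E_\mu T_A\ge c\,\mathbb E_\mu\Gamma$.

For a general monotone prior, each level set $\{S:|S|=s,\ \mu(S)>\theta\}$ is monotone. The identity
$$\mu(S)=\int_0^1\mathbf 1\{\mu(S)>\theta\}\,d\theta$$
expresses $\mu$ as a mixture of uniform distributions on these sets. Both sides of the lower bound are linear in the prior, so the bound holds for $\mu$.

### 3.4 THE COST OF VERIFICATION

**Proposition 1** (Verification). *Every valid algorithm satisfies $T_A(S)\ge c\,V(S)$ on every admissible support.*

A cheaper algorithm would spend too few readings on some positive and some negative to exclude their exchange. When the count is unknown, it must exclude each of the two changes separately. Appendix B gives the proof. Together with Sections 3.2 and 3.3, this proves all lower bounds in Theorem 1.

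## 4 PRIOR-OBLIVIOUS RECOVERY

The lower bound prescribes a separate significance level for each item. A positive's level depends on the negatives above it, so we confirm positives from the top down. A negative's level depends on the positives below it, so we clear negatives from the bottom up.

We use two standard subroutines, proved in Appendix A.

**Lemma 4** (Testing and searching).

1. *For $\alpha,\beta\in(0,1]$, a procedure $\mathrm{TEST}(Q;\alpha,\beta)$ has false-positive probability at most $\alpha$ and false-negative probability at most $\beta$. Its expected cost is $O(\tau_+(1/\alpha))$ on a positive pool and $O(\tau_-(1/\beta))$ on a negative pool.*
2. *Given $1\le m\le L$ items, a procedure $\mathrm{SEARCH}$ returns one of them at expected cost $O(\tau_0(1+\log m))$. If any of the items is positive, the returned item is positive with probability at least $19/20$.*

The cost of $\mathrm{TEST}$ on a positive pool does not depend on $\beta$. A block can therefore be tested repeatedly at a strict false-negative level, and that level is paid for only after its last positive has been removed.

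### 4.1 A TWO-PASS SCAN

Let $\varepsilon>0$ be a sufficiently small universal constant.

---

**Algorithm 1** $\mathrm{SCAN}(n)$ on an ordered list

*Forward pass.* Set $j=1$. For each item $z$ among the first $2n$, in order, run
$$\mathrm{TEST}\big(\{z\};\ \varepsilon/j^2,\ j/(2n)\big).$$
If it reports positive, accept $z$. Otherwise increase $j$ by one.

*Blocks.* Ignore positions beyond $n(L+1)$. Band $0$ consists of the unaccepted items among the first $2n$. For $1\le t\le2n$, band $t$ consists of the positions in $(2^tn,2^{t+1}n]$. Cut each band into consecutive blocks of size $L$, with at most one shorter block per band.

*Backward pass.* Set $u=1$ and visit the blocks from last to first. On block $Q$, set $i=0$ and repeat:

1. If $Q$ is empty, or $\mathrm{TEST}\big(Q;\ 1/10,\ \varepsilon/(2^iu^2)\big)$ reports negative, leave the block.
2. Apply $\mathrm{SEARCH}$ to a fresh uniformly random subset of $Q$ of size $\min\{|Q|,2^{2^i}\}$. Call the result $z$.
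3. Run $\mathrm{TEST}(\{z\};\ \varepsilon/n,\ 1/20)$. If it reports positive, accept $z$, remove it from $Q$, increase $u$ by one, and reset $i=0$. Otherwise increase $i$ by one.

Return the accepted items.

---

**Lemma 5** (Scan guarantee). *Suppose that the list has at most $n$ positives, that $a_y\le nL$ for all of them, and that $\sum_y\log(1+a_y/n)\le n$. With probability at least $9/10$, $\mathrm{SCAN}(n)$ returns exactly the positives and uses*
$$O\Big(n\tau_0+\sum_y\tau_+(a_y)+\frac1L\sum_x\tau_-(b_x)\Big) \tag{8}$$
*queries.*

The forward pass is allowed to miss positives. Its miss rate $j/(2n)$ is small enough to keep the expected counter within a constant factor of $1+a_y$. It is also large enough that all rejections of negatives together cost $O(n\tau_0)$. The backward pass recovers the missed positives. Appendix C gives the full accounting.

### 4.2 SIMULTANEOUS ATTAINMENT

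Let $K$ be a sufficiently large universal constant.

---

**Algorithm 2** The algorithm $A^\star$

For $B=\tau_0,2\tau_0,4\tau_0,\dots$, run the following stage. Abandon it before it exceeds $KB$ queries.

1. Set $n=\lceil32B/\tau_0\rceil$. If the count is known, accept the first $\max\{s-n,0\}$ ranks without testing. Run $\mathrm{SCAN}(n)$ on the remaining list.
2. Let $\widehat S$ be the accepted set and $\hat s=|\widehat S|$. Split its complement into $\hat g=\lceil(d-\hat s)/L\rceil$ pools, all but at most one of size $L$. Put $V_+=\hat s\,\tau_+(1/\delta)$ and $V_-=\hat g\,\tau_-(1/\delta)$.
3. If the count is unknown, run both checks below. If it is known, require $\hat s=s$ and run only a check with the smaller $V_\pm$. Return $\widehat S$ if all requirements are met.

The *positive check* requires $V_+\le B$ and a positive report from $\mathrm{TEST}\big(\{y\};\ \frac{\delta V_+}{12B},\ \frac1{40\hat s}\big)$ for each $y\in\widehat S$.

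The *negative check* requires $V_-\le B$ and a negative report from $\mathrm{TEST}\big(Q;\ \frac1{40\hat g},\ \frac{\delta V_-}{12B}\big)$ for each complement pool $Q$.

---

**Theorem 2** (Prior-oblivious attainment). *The algorithm $A^\star$ is valid and satisfies equation 5.*

*Proof.* We first bound the probability of a wrong output. Put $\eta=\delta/12$.

A wrong proposal of size $\hat s\ge s$ contains at least $v=\max\{1,\hat s-s\}$ negatives. It passes the positive check with probability at most $(\eta V_+/B)^v$. For a fixed value of $\hat s$, the sum of these bounds over all stages with $B\ge V_+$ is at most $2\eta^v$. Summing over $\hat s\ge s$ gives at most $6\eta=\delta/2$.

A wrong proposal of size $\hat s\le s$ misses a positive and has $\hat g\ge g$. At most $g$ complement pools can be negative, since all but one are full. So at least $\max\{1,\hat g-g\}$ are positive. The same summation, now over stages and values of $\hat g$, shows that such proposals pass the negative check with total probability at most $\delta/2$.

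With a known count, $\hat s=s$ and both arguments apply. In either model, the probability of a wrong output is at most $\delta$.

Now consider a stage with $B\ge\Gamma(S)+V(S)$. Exactly $\max_ya_y$ negatives have $b_x>0$. Since $\tau_\pm(z)\ge\tau_0/32$ for $z\ge1$, we obtain
$$k\le n,\qquad \max_ya_y\le nL,\qquad \sum_y\log(1+a_y/n)\le I(S)\le n .$$
With an unknown count, $V(S)\le B$ also gives $s\le n$. With a known count, $k\le n$ shows that the untested prefix is entirely positive. Removing it leaves at most $n$ positives and changes no remaining $a_y$ or $b_x$.

Lemma 5 therefore gives $\widehat S=S$ within $O(B)$ queries, with probability at least $9/10$. On this event, each check that is run has $V_\pm\le B$. The checks reject with probability at most $1/20$. By equation 3, each nonempty check has expected cost
$$O\big(V_\pm(1+\log(B/V_\pm))\big)=O(B).$$
For large $K$, Markov's inequality shows that the stage returns $S$ with probability at least $3/4$.

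The budgets double, and each such stage is survived with probability at most $1/4$. The algorithm thus stops almost surely, at expected cost $O(\tau_0+\Gamma(S)+V(S))$. Finally, $V(S)\ge\tau_0/32$. □

This completes the proof of Theorem 1.

## 5 WHAT A RANKING DETERMINES

### 5.1 THE SMALLEST MONOTONE GUARANTEE

**Corollary 1** (Optimal error measure). *Let $\Phi$ satisfy $\Phi(S')\le\Phi(S)$ whenever $S'\preceq S$. If a valid algorithm has $T_A\le\Phi$ on all admissible supports, then $\Phi(S)\ge c(\Gamma(S)+V(S))$ for every admissible $S$.*

*Proof.* Apply Theorem 1 to the class $\{S':S'\preceq S\}$. □

Table 2 shows how much AUC can conceal. Its three supports have the same AUC. Their costs differ exponentially, and the pool cap changes which one is easiest.

*Table 2: The order of $\Gamma$ on supports with exactly $s$ inversions, for a square $s\ge4$ and $d\ge2s$.*

| Ranking error | Noiseless, $L=d$ | Fixed symmetric noise, $L=d$ | Noiseless, $L=1$ |
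|---|---|---|---|
| One positive below $s$ negatives | $\log s$ | $\log s$ | $s$ |
| $\sqrt s$ positives below $\sqrt s$ negatives | $\sqrt s$ | $\sqrt s\log s$ | $\sqrt s$ |
| All positives below one negative | $s$ | $s$ | $s$ |

There is a gain even in the model of Anonymous (2026). On the first support, the window algorithm of that work uses $\Theta(s)$ queries, while $A^\star$ uses $O(\log s)$.

### 5.2 QUALITY CURVES

Let $\mathcal C_{\le D}$ be the size-$s$ supports with $\sum_ya_y\le D$. These are the supports with $\mathrm{AUC}\ge1-D/(sh)$.

**Corollary 2** (AUC under every channel and cap). *For every integer $1\le D\le sh$, in the known-count model,*
$$
\mathrm{OPT}(\mathcal C_{\le D})=\Theta\Big(\tau_0\,s\log\Big(1+\frac D{s^2}\Big)+\min\{D,s\}\,\tau_+\big(\lceil D/s\rceil\big)+\frac{\min\{D,h\}}L\,\tau_-\big(\lceil D/h\rceil\big)+V\Big). \tag{9}
$$

Without noise and with $L=d$, this is the threshold curve $\min\{D,s\}+s\log(1+D/s^2)$ of Anonymous (2026). With a fixed flip probability $\nu\in(0,1/2)$, it becomes
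$$
\Theta_\nu\Big(s\log\Big(1+\frac Ds\Big)+\frac hL\log\Big(1+\frac Dh\Big)+\min\{s,g\}\log\frac1\delta\Big).
$$
For $L=d$ and constant $\delta$, this is $O(s)$ exactly when $D=O(s)$, that is, when $1-\mathrm{AUC}=O(1/h)$.

Other metrics require only maximizing $\Gamma$. For example, let $\mathrm{AP}=s^{-1}\sum_i i/\rho_i$, where $\rho_i$ is the rank of the $i$th positive.

**Corollary 3** (Average precision). *Suppose that tests are noiseless, the count is known, and $L=d\ge2s$. For $1/s\le\xi\le1$, the class $\{\mathrm{AP}\ge1-\xi\}$ has cost $\Theta(s+\xi s\log(d/s))$.*

### 5.3 CALIBRATED PROBABILITIES

**Corollary 4** (Independent priors). *Let labels be independent with probabilities $p_1\ge\dots\ge p_d$. Suppose that the count is unknown and that answers are flipped with a fixed probability $\nu\in(0,1/2)$. The optimal expected cost is*
$$
\Theta_\nu\Big(\log\frac1\delta+\sum_ip_i\log\frac{1+\sum_{j<i}(1-p_j)}{\delta}+\frac1L\sum_i(1-p_i)\log\frac{1+\sum_{j>i}p_j}{\delta}\Big),
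$$
*and $A^\star$ attains it without knowing any $p_i$.*

Corollaries 2–4 are proved in Appendix D.

**Conclusion.** Up to a universal constant, monotone side information is worth no more than the ranking it respects. The functional $\Gamma+V$ gives the optimal cost for every monotone prior and quality class, and one algorithm attains it. The result assumes a known channel that depends only on the OR, and unlimited adaptivity. We do not address dilution, bounded rounds, or sharp constants, and we make no empirical claims.

## REFERENCES

Anonymous. From ranking quality to query complexity: Exact-AUC minimax recovery with ordinal predictions. Submitted to ICLR 2027, 2026.

P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, 21(2):194–203, 1975.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

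O. Gebhard, M. Hahn-Klimroth, O. Parczyk, M. Penschuck, M. Rolvien, J. Scarlett, and N. Tan. Near optimal sparsity-constrained group testing: Improved bounds and algorithms. arXiv:2004.11860, 2020.

M. Gonen, M. Langberg, and A. Sprintson. Group testing on general set-systems. In *IEEE International Symposium on Information Theory*, 2022.

T. Kealy, O. Johnson, and R. Piechocki. The capacity of non-identical adaptive group testing. arXiv:1409.8653, 2014.

T. Li, C. L. Chan, W. Huang, T. Kaced, and S. Jaggi. Group testing with prior statistics. In *IEEE International Symposium on Information Theory*, 2014.

M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. *IEEE Transactions on Information Theory*, 60(12), 2014.

H. Nikpey, S. Sarkar, and S. Saeedi Bidokhti. Group testing with general correlation using hypergraphs. arXiv:2412.17751, 2024.

J. Scarlett. Noisy adaptive group testing: Bounds and algorithms. *IEEE Transactions on Information Theory*, 65(6), 2019.

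B. Teo and J. Scarlett. Noisy adaptive group testing via noisy binary search. *IEEE Transactions on Information Theory*, 68(5), 2022.

E. Triesch. A group testing problem for hypergraphs of bounded rank. *Discrete Applied Mathematics*, 66(2):185–188, 1996.

I. Vorobyev. Note on generalized group testing. arXiv:2211.04264, 2022.

A. Wald. Sequential tests of statistical hypotheses. *The Annals of Mathematical Statistics*, 16(2):117–186, 1945.

## A SINGLE-POOL TESTS

### A.1 PROOF OF LEMMA 1

The Hellinger affinity of $m$ readings is $\kappa=(1-1/\tau_0)^m$. Total variation is at most $\sqrt{1-\kappa^2}\le\sqrt{2m/\tau_0}$. A rule whose acceptance probabilities differ by $\gamma$ therefore needs
$$m\ge\gamma^2\tau_0/2. \tag{10}$$
Affinity is symmetric, so this also holds if $P_0$ and $P_1$ exchange roles on some of the readings. Taking $\gamma=1/4$ gives $\tau(z)\ge\tau_0/32$.

The two error probabilities of the maximum-likelihood rule sum to at most $\kappa\le e^{-m/\tau_0}$. With $\lceil\tau_0\log(4z)\rceil\le2\tau_0\log(4z)$ readings, both are at most $1/(4z)$. This gives the upper bound on $\tau(z)$.

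For the other inequalities, it suffices to treat $\tau_+$. Run the rule defining $\tau_+(z)$ twice, and accept if either copy accepts. This doubled rule accepts with probability at least $3/4$ under $P_1$ and at most $1/(2z)$ under $P_0$.

- Require in addition that an independent maximum-likelihood rule with errors at most $1/(4w)$ accepts. The probabilities become at least $9/16$ and at most $1/(8zw)$.
- Require instead that a second doubled rule accepts. The probabilities become at least $9/16$ and at most $1/(4z^2)$.

These prove equation 2. Equation 3 follows from $\tau_0\le32\tau(z)$ and monotonicity. □

For a fixed flip probability $\nu$, data processing gives
$$\tau_\pm(z)\,\mathrm{kl}(\nu,1-\nu)\ge\mathrm{kl}\big(\tfrac12,\tfrac1{4z}\big)\ge\tfrac12\log z .$$
Together with equation 2, this yields $\tau_\pm(z)=\Theta_\nu(\log(1+z))$.

### A.2 PROOF OF LEMMA 4

**Testing.** Alternate queries between two threads. The first runs the rules defining $\tau_+(2^i/\alpha)$, for $i=1,2,\dots$, on fresh readings. It reports positive at its first acceptance. The second does the same with $\tau_-(2^i/\beta)$ and reports negative. Stop at the first report.

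On a negative pool, the first thread ever accepts with probability at most $\sum_i\alpha2^{-i}/4\le\alpha$. On a positive pool, its expected length is at most
$$\sum_{i\ge1}2^{1-i}\tau_+(2^i/\alpha)=O(\tau_+(1/\alpha)),$$
and the total cost is at most twice that length. The other two claims are symmetric.

**Searching.** We use the backtracking walk of Feige et al. (1994). Order the $m$ items and form a balanced binary tree of intervals. Attach an infinite path below each leaf, labeled with that leaf's interval. Pools are decided by $\mathrm{TEST}(\cdot\,;1/10,1/10)$, at expected cost $O(\tau_0)$.

At the interval $[l,r]$, test the prefixes ending at $l-1$ and $r$. The empty prefix is negative. If the reports are negative and positive respectively, move down, using the midpoint prefix to choose a child when there are two. Otherwise move up, or stay if at the root.

Suppose that a positive exists, and consider the ray of intervals containing the first one. Define progress as the depth of the current node's deepest ancestor on this ray, minus the distance to that ancestor. Given the past, progress rises by one with probability at least $7/10$, and otherwise falls by at most one.

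By Azuma's inequality, after $C(1+\log m)$ steps progress exceeds $\lceil\log_2m\rceil$ with probability at least $19/20$. The current interval is then the first positive. In every case, stop after this many steps and return the first item of the current interval. □

## B PROOF OF THE VERIFICATION BOUND

Let $t=T_A(S)<\infty$, and first suppose that the count is known. By equation 7, there are $y\in S$ and $x\notin S$ with
$$\mathbb E_SN_y\le t/s,\qquad \mathbb E_SN_x\le t\min\{L,h\}/h\le2t/g .$$
Put $S'=(S\setminus\{y\})\cup\{x\}$. Passing from $S$ to $S'$ changes some queries counted by $N_y$ from $P_1$ to $P_0$. It changes those counted by $N_x$ from $P_0$ to $P_1$, and it changes no others.

Answer these two kinds of queries from separate streams of lengths
$$m_1=\lfloor12t/s\rfloor,\qquad m_2=\lfloor24t/g\rfloor .$$
Let $E$ be the event that $A$ outputs $S$ without exceeding either length. Markov's inequality and validity give $\Pr_S(E)\ge1/2$ and $\Pr_{S'}(E)\le\delta$.

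If $\delta>2^{-12}$, equation 10 gives $m_1+m_2\ge\tau_0/72$. Since $\tau_\pm(1/\delta)=O(\tau_0)$ in this range, $t\ge cV(S)$.

Otherwise put $z=\delta^{-1/2}/64\ge1$. Suppose that $8m_1<\tau_+(z)$ and $8m_2<\tau_-(z)$. Let $E_i$ be the event that the likelihood ratio of stream $i$, for $S$ against $S'$, exceeds $32z$. An infinite ratio is allowed. Then $\Pr_{S'}(E_i)\le1/(32z)$.

Take eight independent copies of stream $i$, and accept if $E_i$ occurs in any of them. Under $S'$, this rule accepts with probability at most $1/(4z)$. By the assumed bound on $8m_i$, it must accept with probability less than $1/2$ under $S$. Hence
$$\Pr_S(E_i)<1-2^{-1/8}<1/12 .$$
Changing measure on $E\setminus(E_1\cup E_2)$ gives
$$\Pr_{S'}(E)\ge\frac{1/2-1/6}{(32z)^2}=\frac{4\delta}3,$$
a contradiction. Thus $t\ge c\min\{s\tau_+(z),g\tau_-(z)\}$. Lemma 1 gives $\tau_\pm(1/\delta)=O(\tau_\pm(z))$, which proves the known-count case.

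With an unknown count, repeat the argument with $S'=S\setminus\{y\}$ and $m_2=0$ when $s>0$. This gives $t\ge c\,s\tau_+(1/\delta)$. When $h>0$, use $S'=S\cup\{x\}$ and $m_1=0$ to get $t\ge c\,g\tau_-(1/\delta)$. □

## C QUERY ACCOUNTING FOR THE SCAN

We prove Lemma 5. A *mistake* is accepting a negative or leaving a block that still contains a positive. We show that a mistake has probability $O(\varepsilon)$, and that the expected cost up to the first mistake, or to termination, satisfies equation 8.

**Bands.** A positive $y$ has position at most $n+a_y\le n(L+1)$. Let $t(y)=0$ if this position is at most $2n$. Otherwise let $t(y)$ be the integer $t$ for which it lies in $(2^tn,2^{t+1}n]$. Then $t(y)\le\log_2(1+a_y/n)$, so
$$\sum_yt(y)\le2n. \tag{11}$$
Every positive not accepted in the forward pass therefore lies in a block. There are at most $2n$ full blocks and $2n+1$ short ones.

### C.1 THE FORWARD PASS

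Before the first mistake, the $\ell$th negative is tested with $j\ge\ell$. The probability of a mistake is at most $\sum_\ell\varepsilon/\ell^2\le2\varepsilon$. The expected cost on negatives is
$$O\Big(\sum_{\ell\le2n}\tau_-(2n/\ell)\Big)=O(n\tau_0).$$

A negative increases $j$ by at most one. A positive multiplies its expectation by at most $1+1/(2n)$. The counter $j_y$ at a positive $y$ thus satisfies
$$\mathbb Ej_y\le(1+a_y)\big(1+\tfrac1{2n}\big)^n\le2(1+a_y).$$
Lemma 1 gives $\tau_+(j_y^2/\varepsilon)=O(\tau_+(j_y))$. Apply the second inequality of equation 3 with $w=1+a_y$. The expected cost on $y$ is
$$O(\tau_+(1+a_y))=O(\tau_0+\tau_+(a_y)).$$

Let $R$ be the number of positives left for the backward pass. A tested positive is left with probability at most $\mathbb Ej_y/(2n)\le(1+a_y)/n$. An untested positive has $a_y\ge n$. Therefore
$$\mathbb ER\le1+\frac1n\sum_y\min\{a_y,n\}\le1+\frac1n\sum_xb_x ,$$
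using $\sum_ya_y=\sum_xb_x$. Equation 3 gives $(z/n)\tau_\pm(n)=O(\tau_\pm(z))$ for $1\le z\le n$. Since every $b_x\le n$,
$$
\tau_+(n)\,\mathbb ER=O\Big(n\tau_0+\sum_y\tau_+(a_y)\Big),\qquad
\tau_-(n)\,\mathbb ER=O\Big(n\tau_0+\sum_x\tau_-(b_x)\Big). \tag{12}
$$

### C.2 FINDING THE REMAINING POSITIVES

Condition on a forward pass without mistakes. An *epoch* begins whenever $i$ is set to zero. Give an iteration with index $i$ the weight $2^i$.

Consider an epoch that starts with $\ell\ge1$ positives in a block of original size $m$. Once $2^{2^i}\ge3m/\ell$, the sample contains a positive with probability at least $1-e^{-3}$. The iteration then ends the epoch with probability at least
$$1-e^{-3}-\tfrac1{20}-\tfrac1{20}>\tfrac34 .$$
The expected total weight of the epoch is therefore $O(1+\log(m/\ell))$.

If the block lies in band $t$ and starts with $p\ge1$ positives, then
$$
\sum_{\ell=1}^p\Big(1+\log\frac m\ell\Big)\le2p+p\log\frac mp\le2p+pt\log4+m4^{-t}.
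$$
The last term sums to at most $3n$ over all blocks. By equation 11, the other terms sum to $O(n)$.

In an epoch with no positives, iteration $i$ is reached with probability at most $10^{-i}$. Its expected weight is $O(1)$. Before a mistake, each block has at most one such epoch. The expected weight of the whole pass is consequently at most $C_1n$, where $C_1$ does not depend on $\varepsilon$.

Each iteration costs $O(2^i\tau_0)$ in expectation, apart from two kinds of call.

- *Step 3 on a positive item.* Each such call ends its epoch with probability at least $19/20$. These calls cost $O(R\tau_+(n))$ in expectation, which is covered by equation 12.
- *Step 1 on a negative pool.* We bound these calls next.

### C.3 CLEARING THE BLOCKS

In a block's final epoch, the calls on a negative pool have expected cost
$$O\Big(\sum_{i\ge0}10^{-i}\tau_-(2^iu^2/\varepsilon)\Big)=O(\tau_-(u)).$$
Here $u=1+v+p$, where $p$ counts the positives originally in the block and $v$ counts those in lower-ranked blocks. Since $u\le(1+v)(1+p)$, equation 2 gives
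$$\tau_-(u)=O\big(\tau_-(v)+(1+p)\tau_0\big).$$
The second term sums to $O(n\tau_0)$.

For a short block in band $t$, we have $\tau_-(v)=O(v\tau_0)$ and $v\le|\{y:t(y)\ge t\}|$. Each band has at most one short block. By equation 11, these blocks cost $O(n\tau_0)$ in total.

For a full block $Q$, we have $v\le n$, and $v\le b_x$ for each of its negatives. Averaging over its $L$ original items gives
$$\tau_-(v)\le\frac1L\Big(\sum_{x\in Q\setminus S}\tau_-(b_x)+p\,\tau_-(n)\Big).$$
The sum over full blocks is at most $L^{-1}\big(\sum_x\tau_-(b_x)+R\tau_-(n)\big)$. Equation 12 now gives the expected cost in equation 8.

### C.4 THE PROBABILITY OF A MISTAKE

The expected number of calls in step 3 up to the first mistake is at most $C_1n$. The first mistake is therefore a false acceptance there with probability at most $C_1\varepsilon$.

An epoch containing a positive ends with a mistake or with an increase of $u$. So each pair $(u,i)$ is used in step 1 on a positive pool at most once. The first mistake occurs in such a call with probability at most
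$$\sum_{u\ge1}\sum_{i\ge0}\frac{\varepsilon}{2^iu^2}\le4\varepsilon .$$

Including the forward pass, the total is at most $(C_1+6)\varepsilon$. Choose $\varepsilon$ to make this at most $1/20$. By Markov's inequality, the cost up to the first mistake exceeds twenty times its expectation with probability at most $1/20$. Outside these two events, the scan returns exactly the positives within the stated budget. □

## D PROOFS OF THE QUALITY FORMULAS

For $1\le u\le s$ and $1\le v\le h$, let $S(u,v)$ be obtained from $[s]$ by moving its last $u$ positives below $v$ negatives. It has $uv$ inversions, and
$$\Gamma(S(u,v))=\tau_0\,u\log(1+v/u)+u\,\tau_+(v)+\frac vL\,\tau_-(u). \tag{13}$$

*Proof of Corollary 2.* Let $S\in\mathcal C_{\le D}$ have $k\ge1$. Then $k\le\min\{D,s\}$. Equation 3, with $w=\lceil D/s\rceil$, gives
$$\sum_y\tau_+(a_y)\le C(k+D/w)\,\tau_+(w)\le2C\min\{D,s\}\,\tau_+(w).$$
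The same argument, with $h$ in place of $s$, bounds the sum over negatives. Also $I(S)\le D$, and Jensen's inequality gives
$$I(S)\le k\log(1+D/k^2)\le s\log(1+D/s^2)+2k\log(s/k).$$
Since $2k\log(s/k)\le s$, we get $I(S)\le s\log(1+D/s^2)+\min\{D,s\}$. Theorem 1 gives the upper bound.

For the lower bound, apply equation 13 with
$$(u,v)=\big(\min\{D,s\},\ \max\{1,\lfloor D/s\rfloor\}\big)\quad\text{and}\quad(u,v)=\big(\max\{1,\lfloor D/h\rfloor\},\ \min\{D,h\}\big).$$
Both supports lie in $\mathcal C_{\le D}$. The first supplies the first two terms of equation 9, and the second supplies the third. □

*Proof of Corollary 3.* Indexing the positives in rank order, $s(1-\mathrm{AP})=\sum_ia_i/(i+a_i)$. In the given class, at most $2\xi s$ positives have $a_i>s$. Hence
$$I(S)\le s+\sum_i\log(1+a_i/s)\le2s+2\xi s\log(d/s).$$
The other terms of $\Gamma+V$ are $O(s)$.

Conversely, $S(\lceil s/2\rceil,1)$ has $s(1-\mathrm{AP})\le1$, and $S(\lfloor\xi s\rfloor,h)$ has $s(1-\mathrm{AP})\le\xi s$. Both belong to the class. Equation 13 gives the lower bounds $\Omega(s)$ and $\Omega(\xi s\log(d/s))$. □

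*Proof of Corollary 4.* We have $I(S)\le\sum_y\log(1+a_y)$ and $s+g=\Theta(1+s+h/L)$. Therefore
$$
\Gamma(S)+V(S)=\Theta_\nu\Big(\log\frac1\delta+\sum_{y\in S}\log\frac{1+a_y}\delta+\frac1L\sum_{x\notin S}\log\frac{1+b_x}\delta\Big).
$$
For each item $i$, the number of negatives above it and the number of positives below it are sums of independent Bernoulli variables. Both are independent of its own label. Any such sum $Z$ satisfies
$$\mathbb E\log\frac{1+Z}\delta=\Theta\Big(\log\frac{1+\mathbb EZ}\delta\Big).$$
The upper bound is Jensen's inequality. For the lower bound, Chebyshev's inequality gives $\Pr(Z\ge\mathbb EZ/2)\ge1/2$ when $\mathbb EZ\ge8$. When $\mathbb EZ<8$, it suffices that $\log(1/\delta)\ge1$. Take expectations and apply Theorem 1. □
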